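\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{con}{Condition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\opt}{\operatorname*{opt}}
\newcommand{\Vlo}{\underline{\mathcal V}}
\newcommand{\Vup}{\overline{\mathcal V}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Hold}{\mathsf{Hold}}
\begin{document}

\title{Finite horizon risk-sensitive control of finite continuous-time Markov chains with large rates: risk seeking is approximable, risk aversion is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We study the approximate solution of risk-sensitive continuous-time Markov decision processes over a finite horizon. The state and action spaces are finite and the data do not depend on time. The rates, costs and horizon are rational numbers written in binary, so they may be exponentially large. For a risk-seeking controller, we compute the value within a factor $e^\varepsilon$, together with a Markov policy that is optimal within this factor, in time polynomial in the input length and $1/\varepsilon$. For a risk-averse controller, approximating the value within a factor $e^R$, with $R$ given in binary, is PSPACE-hard, and a piecewise constant policy that is optimal within this factor may need exponentially many switching times. The hard models have large running and terminal costs, but unit horizon, unit jump rates, at most two actions per state and no cycles. Polynomial space always suffices to approximate the risk-averse value.
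\bigskip

\section{Introduction}

The exponential utility was introduced into Markov decision processes in \cite{HM}. For continuous-time Markov decision processes (CTMDPs) over a finite horizon, the optimality equation and the existence of an optimal Markov policy were established in \cite{GS} for bounded rates and in \cite{Wei} for unbounded transition rates. Guo, Liu and Zhang \cite{GLZ} allowed both the transition rate and the signed cost rate to be unbounded, under drift conditions, and \cite{GZ} treats nonnegative costs in Borel spaces. These works identify the equation to be solved. We ask whether it can be solved efficiently when the rates are large, as they are in a fine truncation of a model with unbounded rates. In discrete time, as remarked in \cite{GLZ}, backward induction settles the finite horizon problem. The number of arithmetic operations it needs depends neither on the size of the costs nor on the sign of the risk parameter. We show that in continuous time the sign is decisive.

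The algorithmic literature on finite CTMDPs deals mainly with risk-neutral criteria, such as time-bounded reachability. Optimal policies with finitely many switching times exist \cite{Miller,RS}, and the exact threshold problem is decidable under Schanuel's conjecture \cite{MSS}. The approximation schemes of \cite{FRSZ} take time polynomial in $1/\varepsilon$ and in the numerical value of the horizon times the largest rate. Uniform discretization also works for the exponential utility (Lemma \ref{euler}), but it takes exponential time when the data are written in binary. In discrete time with a binary horizon, finding an exactly optimal first action is EXPTIME-complete \cite{BKNPS}, which does not address approximation at moderate accuracy. We know of no earlier classification of the risk-sensitive continuous-time problem.

We prove the following for finite, time-homogeneous models with rational data in binary.
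\begin{itemize}
\item The risk-seeking problem has a deterministic fully polynomial approximation scheme, with no restriction on the transition graph or on the size of the rates, costs and horizon. The scheme also returns a nearly optimal deterministic Markov policy with polynomially many switching times (Theorem \ref{seek}).
\item For the risk-averse problem it is PSPACE-complete to distinguish a value at least $e^R$ from a value at most $e^{-R}$, where $R$ is given in binary. Independently of any complexity assumption, there are models with $O(n)$ states in which every piecewise constant deterministic Markov policy with fewer than $2^n$ switching times loses a factor $e^R$. Both lower bounds use exponentially large running and terminal costs, but only unit jump rates (Theorem \ref{averse}).
\end{itemize}

The algorithm rests on a H\"older estimate for the logarithm of the risk-seeking value function, with a constant that does not involve the rates (Theorem \ref{holder}). This estimate permits implicit time steps that are exponentially longer than the holding times. Its proof combines convexity and a doubling of the time variable with the sector inequality given by a cycle decomposition, for which see \cite{Mathieu}. We also use the error bound of Crandall and Liggett \cite{CL} and the ellipsoid method \cite{GLS}.

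The lower bounds start from the classical fact that strong risk aversion turns a control problem into a game, see \cite{FM}. Here the limit is a priced timed game with one clock. Fearnley, Ibsen-Jensen and Savani \cite{FIS} proved that such games are PSPACE-hard. We take from them the idea of listing truth assignments along the time axis and evaluating quantifiers by waiting. Their construction uses lump costs on edges, which the model of \cite{GLZ} does not have, and imitating them by small jump rates would take exponentially many digits. We therefore give a different construction.

Section \ref{model} describes the two problems. Section \ref{prelim} collects preliminary results and proves the H\"older estimate. Sections \ref{secseek} and \ref{secaverse} treat the risk-seeking and the risk-averse problem, and Section \ref{concl} concludes.

\section{Model description}\label{model}

\textbf{Notation:} The norm $\|\cdot\|$ is the maximum norm. Inequalities, exponentials and logarithms of vectors are taken coordinatewise, and a scalar is identified with a constant vector. We write $\vee$ and $\wedge$ for maximum and minimum.

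The model has a state space $S$ with $N$ elements, finite action sets $A(i)$, jump rates $q(j|i,a)\ge0$ for $j\ne i$, a cost rate $c(i,a)$, a terminal cost $g(i)$ and a horizon $T>0$. Put $q(i,a):=\sum_{j\ne i}q(j|i,a)$. All these numbers are rational and written in binary, and $\ell$ is the length of the whole description. There is an \emph{edge} $i\to j$ if $q(j|i,a)>0$ for some $a$. We write $i\leadsto j$ if $j=i$ or a directed path leads from $i$ to $j$.

The class $\Pi$ of randomized history-dependent policies and the controlled process $\{\xi_t\}$ are as in \cite[Section 2]{GLZ}. For $\pi\in\Pi$ let
\[
\mathcal V(\pi,i):=\mathbb E_i^\pi\left[e^{\int_0^T\int_Ac(\xi_t,a)\pi(da|\omega,t)dt+g(\xi_T)}\right],\qquad
\Vlo(i):=\inf_{\pi\in\Pi}\mathcal V(\pi,i),\qquad \Vup(i):=\sup_{\pi\in\Pi}\mathcal V(\pi,i).
\]
A controller with a fixed risk parameter $\theta\ne0$ minimizes the certainty equivalent $\theta^{-1}\ln\mathbb E[e^{\theta C}]$ of the total cost $C$. After $(c,g)$ is replaced by $(\theta c,\theta g)$, the \emph{risk-averse} case $\theta>0$ is the problem of finding $\Vlo$, and the \emph{risk-seeking} case $\theta<0$ is that of finding $\Vup$. A factor $e^\varepsilon$ in $\mathcal V$ is an additive error $\varepsilon/|\theta|$ in the certainty equivalent.

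A \emph{rule} $f$ selects an action $f(i)\in A(i)$ in every state. A \emph{schedule} $\sigma$ is a finite list of rules, each with a duration, and $|\sigma|$ is the total duration. A schedule with $|\sigma|=T$ is a piecewise constant deterministic Markov policy. Its \emph{switching times} are the moments at which the rule changes.

\section{Preliminaries}\label{prelim}

From now on $t$ denotes the time remaining. With $\gamma(i,a):=c(i,a)-q(i,a)$, the optimality equation is
\begin{equation}\label{oe}
u_i'=\opt_{a\in A(i)}\Big\{\gamma(i,a)u_i+\sum_{j\ne i}q(j|i,a)u_j\Big\},\qquad u(0)=e^g .
\end{equation}
Its right side is Lipschitz, so it has a unique solution, which is positive. A finite model satisfies the conditions of \cite{GLZ} with constant weight functions. Hence $u(T)=\Vlo$ when $\opt=\min$, by \cite[Theorem 4.1]{GLZ}. When $\opt=\max$, we get $u(T)=\Vup$ from the Feynman--Kac formula \cite[Theorem 3.1]{GLZ}, by reversing the inequality in the proof of \cite[Corollary 3.1]{GLZ}. The value of a schedule solves the corresponding linear equation.

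Fix an integer $K$ with $\ln K=O(\ell)$ such that
\begin{equation}\label{K}
|\gamma(i,a)|+q(i,a)\le K,\qquad 1/K\le T\le K,\qquad\text{every positive jump rate is at least }1/K .
\end{equation}
Let $G_i(v):=\opt_a\{(K+\gamma(i,a))v_i+\sum_{j\ne i}q(j|i,a)v_j\}$. The map $G$ is monotone, positively homogeneous and $2K$-Lipschitz, and $v=e^{Kt}u$ solves $v'=G(v)$. The first lemma bounds the error of the explicit Euler scheme in each coordinate separately.

\begin{lem}\label{euler}
Let $\opt$ be $\min$ or $\max$, and let $v'=G(v)$ with $v(0)=x>0$. For $s>0$ and integers $1\le m<n$, the vector $E:=(I+\frac snG)^nx$ satisfies
\begin{equation}\label{eulerb}
E_i\le v_i(s)\le\Big(1-\frac mn\Big)^{-m}E_i+\frac{(2Ks)^m}{m!}e^{2Ks}\max_{k:\,i\leadsto k}x_k .
\end{equation}
\end{lem}
\par\noindent\textit{Proof.} Let $v^0:=0$ and $v^{j+1}(t):=x+\int_0^tG(v^j(r))dr$. The usual estimate for Picard iterates, applied on the states reachable from $i$, bounds $v_i(s)-v_i^m(s)$ by the last term of (\ref{eulerb}). Monotonicity and homogeneity give, by induction, $v^j(\beta t)\le\beta^jv^j(t)$ for $\beta\ge1$.

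Let $h=s/n$, and let $E(t)$, $t\ge0$, interpolate the Euler iterates linearly. This function is nondecreasing. Almost everywhere $E'(t)\le G(E(t))$, so $E(t)\le v(t)$. Also $E'(t)\ge G(E(t-h))$ for almost all $t\ge h$, which gives $v^j(t)\le E(t+jh)$ by induction. Hence $v^m(s)\le(1-m/n)^{-m}v^m(s-mh)\le(1-m/n)^{-m}E(s)$. $\hfill\Box$
\bigskip

If $\opt=\max$, a rule that follows a shortest path from $i$ to $k$ shows that
\begin{equation}\label{travel}
v_i(s)\ge\big(s/(NK)\big)^Nx_k\qquad\text{for } i\leadsto k,\ 0<s\le1/K .
\end{equation}

For the risk-seeking problem we take logarithms. A \emph{system} is a map of the form
\[
H_i(x)=\max_{a\in A(i)}\Big\{\gamma(i,a)+\sum_{j\ne i}q(j|i,a)e^{x_j-x_i}\Big\},\qquad x\in\mathbb R^S,
\]
with any real $\gamma$ and nonnegative $q$. Fixing $a=f(i)$ gives a system $H^f$. Let $\Phi_t$ and $\Phi_t^f$ be the flows of $y'=H(y)$ and $y'=H^f(y)$. They exist for all $t\ge0$, since $e^y$ solves an equation of the form (\ref{oe}). If $\sigma$ uses first $f_n$ for a time $r_n$, then $f_{n-1}$ for a time $r_{n-1}$, and so on, put $\Phi^\sigma:=\Phi_{r_n}^{f_n}\Phi_{r_{n-1}}^{f_{n-1}}\cdots$. For the system of the model, $\ln\Vup=\Phi_Tg$ and $\ln\mathcal V(\sigma,\cdot)=\Phi^\sigma g$.

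Each $H_i$ is convex, and
\begin{equation}\label{mp}
x_i-y_i=\max_j(x_j-y_j)\quad\Longrightarrow\quad H_i(x)\le H_i(y).
\end{equation}
This gives the \emph{comparison principle}: if $x'\le H(x)$ and $y'\ge H(y)$ almost everywhere, for absolutely continuous $x$ and $y$, then $\max_i(x_i-y_i)$ is nonincreasing. The next lemma collects standard facts.

\begin{lem}\label{basic}
The following hold for every system.
\begin{itemize}
\item[(a)] The maps $\Phi_t$ and $\Phi^\sigma$ are monotone, commute with the addition of constants, and are nonexpansive. The map $\Phi^\sigma$ is convex, and $\Phi^\sigma\le\Phi_{|\sigma|}$. If $H(x)\le\beta$ for a constant $\beta$, then $\Phi_{t+r}x\le\Phi_tx+\beta r$ for $t,r\ge0$, and likewise for lower bounds.
\item[(b)] For $h>0$ the equation $y=x+hH(y)$ has a unique solution $J_hx$. It is the least element of the convex set $Y:=\{y:y\ge x+hH(y)\}$. The map $J_h$ is nonexpansive, and $\|H(J_hx)\|\le\|H(x)\|$.
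\item[(c)] $\|J_{t/n}^nx-\Phi_tx\|\le2t\|H(x)\|/\sqrt n$.
\item[(d)] $\|J_hx-x\|\le3\omega$, where $\omega:=\max_{0\le r\le h}\|\Phi_rx-x\|$.
\item[(e)] If $y=x+hH^f(y)$ and $\tau$ is exponential with mean $h$, then $y\le\mathbb E[\Phi^f_\tau x]$.
\end{itemize}
\end{lem}
\par\noindent\textit{Proof.} (a) We have $\Phi^\sigma x=\ln(Me^x)$ for a nonnegative matrix $M$, which gives convexity. The rest follows from the comparison principle.

(b) The set $Y$ is closed, bounded below and contains all large constants. A minimizer of $\sum_iy_i$ over $Y$ solves the equation, since a coordinate with a slack constraint could be lowered. By (\ref{mp}), $y\ge x+hH(y)$ and $\bar y\le\bar x+hH(\bar y)$ imply $\max(\bar y-y)\le\max(\bar x-x)$. This gives uniqueness, minimality and nonexpansiveness. The last claim follows because $x=J_h(x-hH(x))$.

(c) By (b), $-H$ is an m-accretive operator, and this is the Crandall--Liggett estimate for such operators; see \cite[Theorem I and its proof]{CL}.

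(d) Let $y=J_hx$ and $m(r)=\|\Phi_rx-y\|$. Apply (\ref{mp}) at a coordinate where the norm is attained, and use $H(y)=(y-x)/h$. This gives $m'\le(\omega-m)/h$ almost everywhere on $[0,h]$. Thus $m(0)-\omega\le m(h)\le e^{-1}m(0)+(1-e^{-1})\omega$, and so $m(0)\le3\omega$.

(e) Let $z=\mathbb E[\Phi^f_\tau x]$. Integration by parts and Jensen's inequality give $z=x+h\mathbb E[H^f(\Phi_\tau^fx)]\ge x+hH^f(z)$. Now apply (b) to $H^f$. $\hfill\Box$

\begin{lem}\label{comp}
Let a system, a vector $x$ and numbers $t,h>0$ be rational. In time polynomial in their length and in $p$ one can compute
\begin{itemize}
\item[(a)] $\Phi_t^fx$ within $2^{-p}$, for a given rule $f$;
\item[(b)] a vector $y$ and a rule $f$ such that $y-x-hH(y)$ and $y-x-hH^f(y)$ have norm at most $2^{-p}$. In particular $\|y-J_hx\|\le2^{-p}$.
\end{itemize}
\end{lem}
\par\noindent\textit{Proof.} We use floating point numbers with exponents in binary.

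(a) After a multiple of the identity is added, we need $e^{tB}$ for a nonnegative matrix $B$. Choose $m$ of polynomial size with $\|tB/2^m\|\le1$. The nonzero entries of $e^{tB/2^m}$ are at least $2^{-\mathrm{poly}}$, so a Taylor polynomial gives every entry with small relative error. Then square $m$ times. No subtraction occurs, so only polynomially many digits are lost.

(b) Let $b\ge1$ be an integer with $b>\|x\|+h\max_{i,a}(|\gamma(i,a)|+q(i,a))$. The convex body $Y\cap[-3b,3b]^S$ contains $J_hx$ and a ball of radius $2^{-\mathrm{poly}}$ about the constant vector $2b$. Adding a constant to $y$ adds the same constant to all slacks in the definition of $Y$. So approximate membership can be tested by evaluating the slacks approximately, rejecting at once if a term $hq(j|i,a)e^{y_j-y_i}$ is larger than $5b$. Approximate linear optimization over a convex body with known inner and outer balls reduces in polynomial time to approximate membership \cite[Section 4.3]{GLS}. Minimizing $\sum_iy_i$ therefore approximates the least element $J_hx$ to any polynomial number of digits. Near $J_hx$ the terms $hq(j|i,a)e^{y_j-y_i}$ are $O(b)$. This bounds the residual and lets us choose approximately maximizing actions. $\hfill\Box$
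\bigskip

The maps in Lemma \ref{comp} are nonexpansive, so their inputs can be rounded, and errors only add up over polynomially many calls.

We now prove the main analytic estimate. Its constant does not depend on $\gamma$ or $q$.

\begin{thm}\label{holder}
Let $H$ be a system on $N$ states and $V'=H(V)$ on $[0,\infty)$. Suppose that $\|V(s)-V(t)\|\le P$ for all $s,t\in[0,3]$. Then
\[
\|V(t+\delta)-V(t)\|\le11NP\sqrt\delta\qquad\text{for all } t\ge2,\ 0\le\delta\le1 .
\]
\end{thm}
\par\noindent\textit{Proof.} It suffices to show, for $t_1\ge2$, $|\delta|\le1$ and $i_1\in S$, that
\begin{equation}\label{goal}
V_{i_1}(t_1+\delta)-V_{i_1}(t_1)\ge-11NP\sqrt{|\delta|}.
\end{equation}
Indeed, we can then apply this to both $(t,\delta)$ and $(t+\delta,-\delta)$.

\emph{Step 1: a monotone quantity.} Let $a_i(t)$ be a measurable choice of action attaining $H_i(V(t))$. For $t\le t_1$ define probability vectors $\mu_t$ by requiring that $\mu_{t_1}$ be the unit mass at $i_1$ and that
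\begin{equation}\label{adj}
-\frac d{dt}\langle\mu_t,x\rangle=\sum_{i\ne j}\phi_{ij}(t)(x_j-x_i)\quad(x\in\mathbb R^S),\qquad
\phi_{ij}(t):=\mu_t(i)\,q(j|i,a_i(t))\,e^{V_j(t)-V_i(t)} .
\end{equation}
This is a Kolmogorov forward equation in reversed time. Write $\Delta=V(s)-V(t)$. Using the action $a_i(t)$ in $H_i(V(s))$, together with $e^z-1\ge z$, we get
\[
r_i(t,s):=\mu_t(i)\big(V_i'(s)-V_i'(t)\big)-\sum_j\phi_{ij}(t)(\Delta_j-\Delta_i)\ge0 .
\]
For $F(t,s):=\langle\mu_t,V(s)-V(t)\rangle$, (\ref{adj}) gives $(\partial_t+\partial_s)F=\sum_ir_i$. So $F(t,t+\delta)$ is nondecreasing in $t\in[1,t_1]$. Since $|F|\le P$ on $[1,2]\times[0,3]$, we obtain
\begin{equation}\label{two}
V_{i_1}(t_1+\delta)-V_{i_1}(t_1)\ge\int_1^2F(t,t+\delta)dt,\qquad\int_1^2\!\!\int_0^3\sum_ir_i(t,s)\,ds\,dt\le8P .
\end{equation}

\emph{Step 2: a linear equation with constant coefficients.} Let a bar denote integration over $t\in[1,2]$. Put $d(s):=V(s)-\frac13\int_0^3V$, so that $\|d\|\le P$ on $[0,3]$ and $\int_0^3d=0$. Integrating the definition of $r_i$ over $t$ gives, with constants $b_i$,
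\begin{equation}\label{lin}
\bar\mu_id_i'(s)=\sum_j\bar\phi_{ij}\big(d_j(s)-d_i(s)\big)+\rho_i(s),\qquad\rho_i(s):=\bar r_i(s)+b_i .
\end{equation}
Integration over $s\in[0,3]$ shows that $3\sum_i|b_i|\le P+8P$. Hence $\int_0^3\sum_i|\rho_i|\le17P$.

By (\ref{adj}), $\sum\bar\phi_{ij}(x_j-x_i)=\langle\mu_1-\mu_2,x\rangle$. Let $\mathcal E(x):=\sum\bar\phi_{ij}(x_j-x_i)^2$. Multiplying (\ref{lin}) by $2d_i$ and summing, we find
\[
\mathcal E(d)=-\frac d{ds}\langle\bar\mu,d^2\rangle+\langle\mu_1-\mu_2,d^2\rangle+2\langle\rho,d\rangle,\qquad\text{so}\qquad\int_0^3\mathcal E(d(s))ds\le38P^2 .
\]

\emph{Step 3: the sector inequality.} The flow $\bar\phi$ has net inflow $\mu_1-\mu_2$. It is therefore a nonnegative combination of simple cycles and simple paths, in which the paths have total weight at most one. Along a cycle or path $k_0,\dots,k_m$, where $m\le N$,
\[
\sum_lx_{k_l}(y_{k_{l+1}}-y_{k_l})=\sum_l(x_{k_l}-x_{k_0})(y_{k_{l+1}}-y_{k_l})+x_{k_0}(y_{k_m}-y_{k_0}).
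\]
The sum on the right is at most $\frac N2\sum_l[(x_{k_{l+1}}-x_{k_l})^2+(y_{k_{l+1}}-y_{k_l})^2]$ in absolute value. The last term vanishes for a cycle. Thus
\begin{equation}\label{sector}
\Big|\sum\bar\phi_{ij}x_i(y_j-y_i)\Big|\le\frac N2\big(\mathcal E(x)+\mathcal E(y)\big)+2\|x\|\|y\| .
\end{equation}

\emph{Step 4: translates in time.} For $t\in[1,2]$ let $x(t):=d(t+\delta)-d(t)$. By (\ref{lin}) and (\ref{sector}),
\[
\langle\bar\mu,x(t)^2\rangle=\int_t^{t+\delta}\sum_ix_i(t)\bar\mu_id_i'(s)ds
\le\Big|\int_t^{t+\delta}\Big[\frac N2\big(\mathcal E(x(t))+\mathcal E(d(s))\big)+2P^2+P\sum_i|\rho_i(s)|\Big]ds\Big| .
\]
Integrate over $t$ and use $\mathcal E(x(t))\le2\mathcal E(d(t+\delta))+2\mathcal E(d(t))$. The result is
\[
\int_1^2\langle\bar\mu,x(t)^2\rangle dt\le(95N+19)P^2|\delta|\le114NP^2|\delta| .
\]
Finally, since $\mu_t(i)^2\le\mu_t(i)$, two uses of the Cauchy--Schwarz inequality give
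\[
\Big|\int_1^2F(t,t+\delta)dt\Big|\le\sum_i\int_1^2\mu_t(i)|x_i(t)|dt\le\sum_i\Big(\bar\mu_i\int_1^2x_i(t)^2dt\Big)^{1/2}\le\sqrt{114}\,NP\sqrt{|\delta|}.
\]
Together with (\ref{two}), this proves (\ref{goal}). $\hfill\Box$

\section{Approximation result for the risk-seeking problem}\label{secseek}

\begin{thm}\label{seek}
There is a deterministic algorithm that takes a model as in Section \ref{model} and a number $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, runs in time polynomial in $\ell$ and $1/\varepsilon$, and returns a rational vector $x$ and a schedule $\sigma$ with $|\sigma|=T$ such that
\[
|x_i-\ln\Vup(i)|\le\varepsilon\quad\text{and}\quad\mathcal V(\sigma,i)\ge e^{-\varepsilon}\,\Vup(i)\qquad\text{for all } i\in S .
\]
In particular, $\sigma$ has polynomially many switching times.
\end{thm}

Let $H$ be the system of the model and $U(t):=\Phi_tg$. The proof uses three lemmas. The first locates $U$ up to a polynomial error. The second splits the system on long intervals into parts to which Theorem \ref{holder} applies. The third turns implicit time steps into a schedule.

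\begin{lem}\label{growth}
One can compute in polynomial time rational numbers $\lambda_j$ and an integer $P$, bounded by a polynomial in $\ell$, such that
\[
w_i(t):=\max\{\lambda_jt+g(k):\ i\leadsto j\leadsto k\}
\]
satisfies $\|U(t)-w(t)\|\le P$ for $1/K\le t\le T$.
\end{lem}
\par\noindent\textit{Proof.} Let $C$ be a strongly connected component of the graph. Let $H^C$ be the system on $C$ obtained by deleting the terms $q(j|i,a)e^{x_j-x_i}$ with $j\notin C$. Let $z$ solve $z=TH^C(z)$. By Lemma \ref{basic}(b), $\|H^C(z)\|\le\|H^C(0)\|\le K$. With (\ref{K}), this gives $e^{z_j-z_i}\le2K^2$ on every edge $i\to j$ of $C$. So the coordinates of $z$ differ by at most $N\ln(2K^2)$.

Compute $\lambda_C\in[-K,K]$ within $1/T$ of one coordinate of $z/T$, and set $\lambda_j=\lambda_C$ for $j\in C$. Put $P_0:=1+N\ln(2K^2)$. After a constant is subtracted from $z$,
\begin{equation}\label{eig}
0\le z\le P_0,\qquad\|H^C(z)-\lambda_C\|\le P_0/T .
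\end{equation}

For the lower bound, let $i\leadsto j\leadsto k$ with $j\in C$, and write $U(t)=\Phi_{1/(2K)}\Phi_{t-1/K}\Phi_{1/(2K)}g$. Put $P_1:=1+N\ln(2NK^2)$. By (\ref{travel}), $\Phi_{1/(2K)}g\ge g(k)-P_1$ on $C$. By (\ref{eig}) and comparison with $H^C$, applying $\Phi_{t-1/K}$ gives at least $g(k)-P_1+\lambda_C(t-1/K)-2P_0$ on $C$. A second use of (\ref{travel}) gives $U_i(t)\ge\lambda_jt+g(k)-2P_0-2P_1-1$.

For the upper bound, let $n_C\le N$ be the length of the longest chain of components starting at $C$. For $i\in C$ put
\[
W_i(t):=w_i(t)+z_i+(P_0+1)t/T+n_C\big(P_0+\ln(KT)\big).
\]
We have $w_j\le w_i$ whenever $i\leadsto j$. Hence $W_j-W_i=z_j-z_i$ within $C$, while $W_j-W_i\le-\ln(KT)$ on the edges leaving $C$. It follows that $H_i(W)\le\lambda_C+(P_0+1)/T$. For $t>0$, a maximizing pair $(j,k)$ in $w_i(t)$ has $\lambda_j\ge\lambda_C$, because $(i,k)$ is also admissible. So $w_i'\ge\lambda_C$ and $W'\ge H(W)$ almost everywhere. As $W(0)\ge g$, we conclude that $U\le W$. $\hfill\Box$
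\bigskip

We now partition $[0,T]$. Mark $0$, $T$, and every time in between at which two of the lines $\lambda_jt+g(k)$ cross. There are $O(N^4)$ marks, and $w$ is affine between consecutive marks $\alpha<\beta$. Starting from $t=\alpha$, repeat the following until $\beta$ is reached. Let $s=\min\{(t-\alpha)/3,(\beta-t)/2\}$. If $s\ge1/K$, take $[t,t+s]$ as the next interval and call it \emph{long}. Otherwise take $[t,\min\{t+1/K,\beta\}]$ and call it \emph{short}.

A long interval multiplies $t-\alpha$ by $4/3$ or halves $\beta-t$, and there are at most five short intervals between two marks. So the total number $B$ of intervals is $O(N^4\ell)$, and their endpoints have polynomial length.

\begin{lem}\label{long}
Let $[t,t+s]$ be long and $\eta\in\{1,\frac12,\frac13,\dots\}$. In time polynomial in $\ell$ and $1/\eta$ one can compute a vector $\nu$, an integer $D\ge1$ bounded by a polynomial in $\ell$ and $1/\eta$, and a system $\tilde H$ with the same actions, whose flows and resolvent satisfy
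\begin{itemize}
\item[(a)] $\Phi^\sigma x\ge\tilde\Phi^\sigma x+|\sigma|\nu$ for all $x$ and $\sigma$;
\item[(b)] $\|U(t+s)-\tilde\Phi_sU(t)-s\nu\|\le2\eta$;
\item[(c)] $\|\tilde J_{s/D}U(t)-U(t)\|\le3\eta$.
\end{itemize}
\end{lem}
\par\noindent\textit{Proof.} Let $Q$ be an integer of polynomial size with $Q\ge2P+\ln(KT/\eta)$. Call an edge $i\to j$ \emph{weak} if $s|w_i'-w_j'|>Q$. The function $w_i-w_j$ is affine and nonnegative on $[t-3s,t+2s]$. For a weak edge it is therefore at least $Q$ on $[t-2s,t+s]$, an interval contained in $[1/K,T]$. By Lemma \ref{growth}, the weak edges contribute at most $Ke^{2P-Q}\le\eta/T$ to each $H_i(U)$ on that interval.

Delete from $H$ the terms of the weak edges, leaving $\gamma$ unchanged. In each connected component of the remaining graph, with directions ignored, choose one state and let $\nu$ equal its slope $w'$ on the whole component. Then $s|w_i'-\nu_i|\le NQ$ for all $i$. Subtract $\nu$ from the reduced system to obtain $\tilde H$. Since $\tilde H(x+r\nu)=\tilde H(x)$ for all real $r$, (a) follows by comparison.

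Put $V(r):=\tilde\Phi_rU(t-2s)$. Comparison also gives
\begin{equation}\label{close}
0\le U(t-2s+r)-r\nu-V(r)\le\eta,\qquad0\le r\le3s .
\end{equation}
So each $V_i$ oscillates by at most $P':=2P+3NQ+1$ on $[0,3s]$. Let $x^\circ:=V(2s)+2s\nu$. Then $\|x^\circ-U(t)\|\le\eta$ and $\tilde\Phi_rx^\circ=V(2s+r)+2s\nu$, so (b) follows from (\ref{close}).

Theorem \ref{holder}, applied to the system $s\tilde H$, gives $\|\tilde\Phi_rx^\circ-x^\circ\|\le11NP'\sqrt{r/s}$ for $r\le s$. Take $D=(33NP'/\eta)^2$. By Lemma \ref{basic}(d), $\|\tilde J_{s/D}x^\circ-x^\circ\|\le\eta$. Since $\tilde J_{s/D}$ is nonexpansive, this implies (c). $\hfill\Box$

\begin{lem}\label{sched}
Let a system $H$, a vector $y$ and numbers $s,\eta>0$ be rational, and let $D\ge1$ be an integer with $s\|H(y)\|\le D$. A schedule $\sigma$ with $|\sigma|=s$ and $\Phi^\sigma y\ge\Phi_sy-\eta$ can be computed in time polynomial in the input length, $D$ and $1/\eta$.
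\end{lem}
\par\noindent\textit{Proof.} Rescale time so that $s=1$. Let $n$ be a perfect square such that $\delta:=4ND/\sqrt n<1$, and put $h:=(1-\delta)/n$. Let $y^0=y$ and $y^k=J_hy^{k-1}$. Choose rules $f_0,\dots,f_n$ with $H^{f_k}(y^k)=H(y^k)$. By Lemma \ref{basic}(b), $\|H(y^k)\|\le D$ for all $k$. We shall use these rules for suitable durations, found by the method of conditional expectations.

Let $\tau$ be exponential with mean $h$. Let $\hat\tau$ be $\min\{\tau,nh\}$ rounded down to a multiple of $h/n^2$. It takes $n^3+1$ values, and $\mathbb E[\tau-\hat\tau]\le h/n^2+he^{-n}\le2h/n^2$. Since $H^{f_k}(y^{k-1})\le D$, Lemma \ref{basic}(a),(e) gives
\begin{equation}\label{step}
\mathbb E\big[\Phi^{f_k}_{\hat\tau}y^{k-1}\big]\ge y^k-2Dh/n^2 .
\end{equation}
Suppose that $r_n,\dots,r_{k+1}$ have been chosen among the values of $\hat\tau$, and put
\[
\Delta_k:=\sum_{l>k}(r_l-h),\qquad\Psi_k:=\sum_i\big(\Phi^{f_n}_{r_n}\cdots\Phi^{f_{k+1}}_{r_{k+1}}y^k\big)_i-\sqrt n\,\Delta_k^2 .
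\]
As $|\Delta_k|\le n^2h$, we have $\mathbb E(\Delta_k+\hat\tau-h)^2\le\Delta_k^2+7h^2$. By (\ref{step}) and Jensen's inequality, the random choice $r_k=\hat\tau$ gives $\mathbb E\Psi_{k-1}\ge\Psi_k-2NDh/n^2-7\sqrt nh^2$. We choose the value of $r_k$ that maximizes $\Psi_{k-1}$. After $n$ steps,
\begin{equation}\label{psi}
\Psi_0\ge\sum_iy_i^n-9ND/\sqrt n .
\end{equation}

Let $\Delta=\Delta_0$ and $z=\Phi^{f_n}_{r_n}\cdots\Phi^{f_1}_{r_1}y$. Then $z\le\Phi_{nh+\Delta}y$. By Lemma \ref{basic}(a),(c), the vector $\zeta:=y^n+D|\Delta|+2D/\sqrt n-z$ is therefore nonnegative. Inequality (\ref{psi}) reads
\[
\sum_i\zeta_i+\sqrt n\,\Delta^2\le ND|\Delta|+11ND/\sqrt n .
\]
This implies first $|\Delta|\le\delta$, and then $z\ge y^n-15N^2D^2/\sqrt n$.

The unused time $r_0:=1-nh-\Delta$ lies in $[0,2\delta]$. Let $\sigma$ end by using $f_0$ for this time. We have $\Phi^{f_0}_{r_0}y\ge y-2D\delta$ and $y^n\ge\Phi_1y-D\delta-2D/\sqrt n$. Altogether,
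\[
\Phi^\sigma y\ge\Phi_1y-29N^2D^2/\sqrt n ,
\]
so a polynomially large $n$ suffices.

In the actual computation we obtain $y^k$, $f_k$ and $\Psi_k$ from Lemma \ref{comp}, with errors $2^{-p}$. By the comparison inequality in the proof of Lemma \ref{basic}(b), this changes the estimates above by $2^{-p}$ times a polynomial in $n$, $N$ and $D$. For a polynomially large $p$, these terms are absorbed by running the construction with $2D$ in place of $D$. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{seek}.} Let $\eta:=\varepsilon/(40B^2)$. To every interval $[t,t+s]$ of the partition we assign a nonexpansive map that sends $U(t)$ to within $14\eta$ of $U(t+s)$.

\emph{Short intervals.} We use $x\mapsto\ln\big((I+\frac snG)^ne^x\big)-Ks$ with $\opt=\max$. By (\ref{travel}), the last term of (\ref{eulerb}) is at most $e^22^m(NK/s)^Nv_i(s)/m!$. So, with $m$ and $n$ polynomially large, this map is within $\eta/2$ of $\Phi_sx$ for every $x$. Moreover $e^{hM}\ge I+hM$ for a nonnegative matrix $M$. Hence the maximizing rules of the $n$ Euler steps form a schedule $\sigma$ with
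\begin{equation}\label{shortpol}
\Phi^\sigma x\ge\Phi_sx-\eta ,
\end{equation}
where the remaining $\eta/2$ covers the floating point errors.

\emph{Long intervals.} We use $x\mapsto\tilde J_{s/n}^nx+s\nu$ with $n=D^2$, in the notation of Lemma \ref{long}. The vector $y=\tilde J_{s/D}U(t)$ satisfies $\|y-U(t)\|\le3\eta$, and hence $s\|\tilde H(y)\|\le3\eta D$. Lemma \ref{basic}(c) gives $\|\tilde J^n_{s/n}y-\tilde\Phi_sy\|\le6\eta$. Replacing $y$ by $U(t)$ costs another $6\eta$, and Lemma \ref{long}(b) costs $2\eta$.

\emph{The value.} Start from $g$ and apply these maps in turn, each with rounding error at most $\eta$. At every endpoint $t$ we obtain a vector $x(t)$ with $\|x(t)-U(t)\|\le\kappa:=15B\eta\le\varepsilon$. We return $x(T)$.

\emph{The policy.} On a short interval take the schedule in (\ref{shortpol}) for $x=x(t)$. It satisfies $\Phi^\sigma U(t)\ge U(t+s)-2\kappa-\eta$.

On a long interval let $y=\tilde J_{s/D}x(t)$. Then $\|y-U(t)\|\le\kappa+3\eta$ and $\|y-x(t)\|\le2\kappa+3\eta\le33/40$. So $s\|\tilde H(y)\|\le D$, even after $y$ is rounded. Take the schedule given by Lemma \ref{sched} for $\tilde H$ and $y$. By Lemma \ref{long}(a),(b), and with a further $\eta$ for rounding,
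\[
\Phi^\sigma U(t)\ge U(t+s)-2\kappa-10\eta .
\]
Concatenate the $B$ schedules. By Lemma \ref{basic}(a) the losses add up, and their sum is at most $B(2\kappa+10\eta)\le40B^2\eta=\varepsilon$. $\hfill\Box$

\section{Hardness result for the risk-averse problem}\label{secaverse}

The lower bounds hold in the following class of models.

\begin{con}\label{elem}
The horizon is $T=1$, the graph is acyclic, and every jump rate $q(j|i,a)$ is $0$ or $1$. Every state has at most two actions and at most two outgoing edges.
\end{con}

\begin{thm}\label{averse}
Let $R\ge1$ be an integer given in binary.
\begin{itemize}
\item[(a)] From $R$ and a quantified Boolean formula one can construct, in polynomial time, a model satisfying Condition \ref{elem} and a state $i$ such that $\Vlo(i)\ge e^R$ if the formula is true and $\Vlo(i)\le e^{-R}$ if it is false.
\item[(b)] For every $n\ge1$ there is a model satisfying Condition \ref{elem}, with $O(n)$ states and length polynomial in $n$ and $\ln(2R)$, that has a state $i$ with the following property. Every schedule $\sigma$ with $|\sigma|=1$ and fewer than $2^n$ switching times satisfies $\mathcal V(\sigma,i)\ge e^R\,\Vlo(i)$.
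\item[(c)] For every model as in Section \ref{model}, $\ln\Vlo(i)$ can be computed within $2^{-p}$ in space polynomial in $\ell$ and $p$.
\end{itemize}
Consequently, distinguishing $\Vlo(i)\ge e^R$ from $\Vlo(i)\le e^{-R}$ is PSPACE-complete.
\end{thm}

We first show that large costs let the optimality equation imitate a circuit acting on functions of time. For $\alpha\ge0$ put
\[
\Max_\alpha F(t):=\max_{0\le r\le t}\{F(r)-\alpha(t-r)\},\qquad\Min_\alpha F(t):=\min_{0\le r\le t}\{F(r)+\alpha(t-r)\}.
\]
A \emph{circuit} is a finite list of functions on $[0,\infty)$, called gates. Each gate is either affine, $\beta+\alpha t$, or one of $F_1\vee F_2$, $F_1\wedge F_2$, $\Max_\alpha F_1$, $\Min_\alpha F_1$, where $F_1,F_2$ are distinct earlier gates. All parameters are rational. Since $-\Max_\alpha F=\Min_\alpha(-F)$, we may also use negation, at the price of doubling the number of gates.

Let $L\ge1$ be an integer bounding all the $|\alpha|$. Every gate is then $L$-Lipschitz, so $\Max_LF=F$.

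\begin{lem}\label{trop}
Given a circuit with $d$ gates and an integer $M\ge1$, one can construct in polynomial time a model satisfying Condition \ref{elem}, with one state for each gate, such that the solution of (\ref{oe}) with $\opt=\min$ satisfies
\[
|\ln u_F(t)-MF(t)|\le\Lambda:=d\ln(3ML)\qquad\text{for every gate $F$ and all } t\in[0,1].
\]
\end{lem}
\par\noindent\textit{Proof.} Give the state $F$ the terminal cost $MF(0)$. An affine gate is an absorbing state with cost rate $M\alpha$, so that $u_F=e^{MF}$. For the other gates, write $u=u_F$, and let $u_1,u_2$ correspond to the inputs. All jumps below have rate one.
\[
\begin{array}{lll}
\text{gate}&\text{actions and cost rates}&\text{equation}\\\hline
F_1\vee F_2&\text{one action, with jumps to $F_1$ and $F_2$; } c=2-ML&u'=-MLu+u_1+u_2\\
F_1\wedge F_2&\text{jump to $F_1$, or jump to $F_2$; } c=1-ML&u'=-MLu+(u_1\wedge u_2)\\
\Max_\alpha F_1&\text{jump to $F_1$; } c=1-M\alpha&u'=-M\alpha u+u_1\\
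\Min_\alpha F_1&\text{stay, } c=M\alpha\text{; or jump to $F_1$, } c=1-ML&u'=(M\alpha u)\wedge(-MLu+u_1)
\end{array}
\]
Suppose that $\kappa^{-1}\le u_je^{-MF_j}\le\kappa$ for the inputs. We show the same for $F$ with $3ML\kappa$ in place of $\kappa$. Put $\underline u:=e^{MF}/(2ML\kappa)$.

In the first three cases $F=\Max_\alpha\tilde F$, where $\tilde F$ is $F_1\vee F_2$, $F_1\wedge F_2$ or $F_1$, and $\alpha=L$ in the first two. The equation is $u'=-M\alpha u+b$ with $\kappa^{-1}e^{M\tilde F}\le b\le2\kappa e^{M\tilde F}$. Variation of constants gives $u\le(1+2\kappa)e^{MF}$. Next, $\underline u'+M\alpha\underline u=M(F'+\alpha)\underline u$ almost everywhere. This vanishes where $F>\tilde F$, and is at most $2ML\underline u\le b$ where $F=\tilde F$. Hence $\underline u\le u$.

In the last case $F'\le\alpha$ and $F\le F_1$. So $\underline u'\le M\alpha\underline u$ and $\underline u'+ML\underline u\le u_1$, and again $\underline u\le u$. The inequality $u'\le-MLu+u_1$ gives $u(r)\le2\kappa e^{MF_1(r)}$. The inequality $u'\le M\alpha u$ gives $u(t)\le e^{M\alpha(t-r)}u(r)$ for $r\le t$. Minimizing over $r$ yields $u\le2\kappa e^{MF}$. $\hfill\Box$
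\bigskip

We next encode Boolean sequences by gates. Fix $n\ge1$ and put $h:=1/(2^n-\frac12)$. For $0\le m<2^n$, call $[mh,(m+1)h]$ the $m$-th \emph{slot}. The time $t=1$ is the centre of the last slot. Let $\beta$ be a Boolean sequence indexed by the slots. We call $F$ an \emph{$(a,\eta)$-code} of $\beta$ if, on every interval $[mh+\eta,(m+1)h-\eta]$,
\[
F\ge a\ \text{ when }\beta(m)=1,\qquad F\le-a\ \text{ when }\beta(m)=0 .
\]
Maximum, minimum and negation of $(a,\eta)$-codes are $(a,\eta)$-codes of the corresponding Boolean operations. The affine function $t-rh$ is an $(\eta,\eta)$-code of the indicator $[m\ge r]$.

The one further operation we need is the \emph{window}
\[
\Diamond_r\beta(m):=\max\{\beta(m'):\ \max(0,m-r)\le m'\le m\}.
\]
A code is uncontrolled near the ends of the slots, so we first remove any spikes there.

\begin{lem}\label{window}
Let $F$ be an $(a,\eta)$-code of $\beta$, with $12\eta\le h$, and let $1\le r\le2^{n-1}$ be an integer. With a bounded number of additional gates one obtains:
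\begin{itemize}
\item[(a)] a gate $\hat F$ such that $\hat F\le-a/3$ on $[0,\eta]$, and for every $m$,
\[
\hat F\le-a/3\text{ on }[mh+\eta,(m+1)h+\eta]\text{ if }\beta(m)=0,\qquad\hat F\ge a/3\text{ on }[mh+5\eta,(m+1)h-\eta]\text{ if }\beta(m)=1;
\]
\item[(b)] an $(a\eta/3,6\eta)$-code of $\Diamond_r\beta$.
\end{itemize}
\end{lem}
\par\noindent\textit{Proof.} For $b>0$ and $\delta\ge\eta$, put $\Hold_{b,\delta}X:=\Max_{b/\delta}(X\wedge b)$. Directly from the definition,
\begin{align}
\Hold_{b,\delta}X(t)&\ge b\eta/\delta&&\text{if $X\ge b$ at some point of }[t-\delta+\eta,t]\cap[0,\infty),\label{h1}\\
\Hold_{b,\delta}X(t)&\le-b\eta/\delta&&\text{if $X\le-b$ on all of }[t-\delta-\eta,t]\cap[0,\infty).\label{h2}
\end{align}

(a) Take $\hat F:=\big(-\Hold_{a,3\eta}(-F)\big)\wedge\frac a{3\eta}(t-2\eta)$. The first term is at most $-a/3$ if $F\le-a$ somewhere in $[t-2\eta,t]$. It is at least $a/3$ if $F\ge a$ on $[t-4\eta,t]$. The second term is at most $-a/3$ for $t\le\eta$ and at least $a/3$ for $t\ge3\eta$. The claims follow.

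(b) Take $\Hold_{a/3,rh}\hat F$, and note that $rh\le1$. Let $t\in[mh+6\eta,(m+1)h-6\eta]$. Suppose that $\beta(m')=1$ for some $m'$ in the window. Then $\hat F\ge a/3$ at the point $\min\{t,(m'+1)h-\eta\}$, which lies in $[t-rh+\eta,t]$, so (\ref{h1}) applies. If $\beta$ vanishes on the window, then $\hat F\le-a/3$ on $[(m-r)h+\eta,(m+1)h]\cap[0,\infty)$, so (\ref{h2}) applies. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{averse}.} (a) Write the formula as $Q_{n-1}x_{n-1}\cdots Q_0x_0\,\psi$, with $\psi$ free of quantifiers. Let $\beta_k(m)$ be the binary digit of $m$ of weight $2^k$. Then $\beta_{n-1}=[m\ge2^{n-1}]$. For $1\le k\le n-1$ and $r=2^{k-1}$,
\begin{equation}\label{bits}
\neg\beta_{k-1}=(\Diamond_r\beta_k\wedge\Diamond_r\neg\beta_k)\vee[m<r].
\end{equation}
Indeed, for $m\ge r$ the digit $\beta_k$ takes both values on $\{m-r,\dots,m\}$ exactly when $m\bmod2^k<r$.

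Let $\psi_0:=\psi(\beta_0,\dots,\beta_{n-1})$, and define
\[
\psi_{k+1}:=\begin{cases}\Diamond_{2^k}(\psi_k\wedge\beta_0\wedge\dots\wedge\beta_{k-1})&\text{if }Q_k=\exists,\\
\neg\Diamond_{2^k}(\neg\psi_k\wedge\beta_0\wedge\dots\wedge\beta_{k-1})&\text{if }Q_k=\forall.\end{cases}
\]
Suppose that the lowest $k+1$ digits of $m$ are ones. The window $\{m-2^k,\dots,m\}$ contains exactly two indices whose lowest $k$ digits are ones. They are its endpoints, and they differ only in the digit of weight $2^k$. By induction, whenever the lowest $k$ digits of $m$ are ones, $\psi_k(m)$ is the truth value of $Q_{k-1}x_{k-1}\cdots Q_0x_0\,\psi$ at the remaining digits of $m$. So $\psi_n(2^n-1)$ is the truth value of the formula.

Fewer than $2n$ windows are nested in this construction. Start with the tolerance $\eta_0=6^{-2n-2}h$ and apply Lemma \ref{window}(b) repeatedly. The tolerance never exceeds $h/12$. We obtain a circuit of polynomial length, a gate $F$, and a number $a>0$ with $\ln(1/a)=O(n^2)$, such that $F(1)\ge a$ if the formula is true and $F(1)\le-a$ otherwise. Some integer $M$ of polynomial length satisfies $Ma\ge R+d\ln(3ML)$. Lemma \ref{trop} now proves (a).

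(b) Use $2^{n+2}$ slots. By (\ref{bits}), $O(n)$ gates produce codes of $\beta_0$ and $\neg\beta_0$. Apply Lemma \ref{window}(a) to these codes and call the results $F_1$ and $F_2$. For some $a>0$ with $\ln(1/a)=O(n^2)$, we have $F_1\wedge F_2\le-a$ on all of $[0,1]$. Also, within any two consecutive slots, each of $F_1$ and $F_2$ is at least $a$ on an interval of length $h/2$.

Add the gates $X=F_1\wedge F_2$ and $Z=\Max_0X$, and form the model of Lemma \ref{trop} with $M\ge4/h$. Then $\Vlo(Z)\le e^{-Ma+\Lambda}$.

The interval $[0,1]$ contains at least $2^n$ disjoint pairs of consecutive slots. A schedule $\sigma$ with fewer than $2^n$ switching times therefore uses a single action at $X$ throughout one such pair. Let $u^\sigma$ be its value as a function of the time remaining, so that $u^\sigma\ge u$. On some interval of length $h/2$,
\[
(u^\sigma_X)'\ge-MLu^\sigma_X+e^{Ma-\Lambda}.
\]
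Hence $u^\sigma_X\ge e^{Ma-\Lambda}/(2ML)$ on the second half of that interval. Since $(u_Z^\sigma)'=u_X^\sigma$, we get
\[
\frac{\mathcal V(\sigma,Z)}{\Vlo(Z)}\ge\frac h{8ML}\,e^{2Ma-2\Lambda}.
\]
This is at least $e^R$ for some $M$ of polynomial length.

(c) Apply Lemma \ref{euler} with $\opt=\min$, $s=T$ and $x=e^g$. We have $v_i(T)\ge x_i\ge e^{-2\|g\|}\max_kx_k$. So some $m=O(KT+\|g\|+p)$ makes the last term of (\ref{eulerb}) at most $2^{-p-3}v_i(T)$. With $n=2^{p+3}m^2$, this gives
\[
(1-2^{-p-2})v_i(T)\le E_i\le v_i(T).
\]
Carry out the $n$ Euler steps in floating point arithmetic, storing only the current vector and a counter. The step is monotone and homogeneous and uses no subtraction, so relative rounding errors only add up. The counter, the mantissas and the exponents therefore need polynomially many digits. Finally, $\ln\Vlo(i)=\ln v_i(T)-KT$.

The last assertion follows from (a), (c) and the PSPACE-completeness of quantified Boolean formulas \cite{SM}. $\hfill\Box$

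\begin{rem}
Adding constants to $c$ and $g$ multiplies every $\mathcal V(\pi,i)$ by the same known factor. So the hardness of approximation and part (b) also hold for nonnegative costs.

Large numbers are essential for the hardness. Lemma \ref{euler} uses only the first inequality in (\ref{K}). If $T\max(|c|+q)$ and $\|g\|$ are polynomially bounded, the proof of (c) therefore approximates $\ln\Vlo$ within $\varepsilon$ in time polynomial in $\ell$ and $1/\varepsilon$.
\end{rem}

\section{Conclusion}\label{sectionConclusion}\label{concl}

For finite time-homogeneous CTMDPs with data in binary, the sign of the risk parameter determines whether the finite horizon problem can be approximated efficiently, unless P${}={}$PSPACE. Under risk seeking, the logarithmic optimality equation is convex, and this yields a regularity estimate independent of the rates and a fully polynomial approximation scheme. Under risk aversion, large running and terminal costs let the equation evaluate quantified Boolean formulas. The polynomial in Theorem \ref{seek} has a high degree, and we make no claim about practical efficiency. We have not classified the risk-averse problem when only one of the running and terminal costs is large.

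\end{document}
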